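# A Short Convergence Proof for the Power Method with Row Erasures

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sacco, Cadambe, and Nazer proved that the power method, started close enough to the principal eigenvector of a positive semi-definite matrix, converges exponentially fast even if a random set of rows is erased at every iteration. This paper gives a short, self-contained proof of their theorem with the same rate, constants, and failure probability. The Pythagorean theorem shows that the error shrinks on average, and the variance of the overlap with the principal eigenvector is bounded by a telescoping sum of these decreases. The argument also removes the spectral gap from the initialization condition.**

## I. Introduction

When the rows of a large matrix are stored on different servers, a matrix-vector product may come back with some entries missing. An iterative algorithm can keep its old values in those entries and carry on. This paper concerns that strategy for the power method.

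Let $A\in\mathbb{R}^{n\times n}$, $n\ge 2$, be positive semi-definite (PSD), with eigenvalues $\lambda_1>\lambda_2\ge\cdots\ge\lambda_n\ge0$ and unit principal eigenvector $v_1$. Let $\mathcal P_t$ project onto the coordinates erased at iteration $t$. Starting from a unit vector $\hat v^{(0)}=v_0$, the power method with row erasures computes

$$\hat v^{(t)}=\frac{A_t\hat v^{(t-1)}}{\|A_t\hat v^{(t-1)}\|},\qquad A_t=\lambda_1\mathcal P_t+(I-\mathcal P_t)A. \tag{1}$$

Its error is measured by $\sin^2\theta_t=1-\langle v_1,\hat v^{(t)}\rangle^2$.

Sacco, Cadambe, and Nazer [1, Theorem 1] showed that this error decays exponentially with high probability. The main difficulty is that erasures perturb the overlap of the iterate with $v_1$, which must be kept away from zero. To control it, they expand matrix expectations of the form $\mathbb E[A_t^\top QA_t]$, construct a sequence of dominating matrices that commute with $A$, and bound a nonlinear recursion for the eigenvalues of those matrices. Their argument uses ten lemmas, five of which are stated without proof.

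We replace these steps with two scalar estimates for a single iteration. The first shows that the squared error drops, on average, by at least a certain amount. The second shows that the variance added to the overlap is at most a fixed multiple of *the same amount*. Since the drops cannot total more than the initial squared error, the variance stays small at all times.

## II. Related Work

The theorem is due to [1]. We keep its outer strategy of bounding the components along and orthogonal to $v_1$ separately and then taking a union bound, which Jain *et al.* [2] had used for Oja's algorithm.

The unnormalized form of (1) is the *random asynchronous power iteration* of Teke and Vaidyanathan [3], who proved mean-square convergence to the eigenspace of the eigenvalue one. Such convergence does not by itself bound the angle, since the overlap may be small. Reusing old values in erased directions is also the basis of *substitute decoding* [4].

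The one-step norm computation in Lemma 1 appears in matrix form in Ghosh *et al.* [5]. Their Proposition 1 further asserts that the mean squared distance from the unnormalized iterate to $\langle v_1,v_0\rangle v_1$ contracts at every step, which would give a quick route to the theorem. However, its proof treats the overlap as constant, whereas only its mean is constant, and the assertion fails as stated.¹

The idea of charging variance to the decrease of an error term is due, for *randomized consensus*, to Frasca and Hendrickx [6]. They consider stochastic update matrices, with the all-ones vector in the role of $v_1$. Lemma 2 establishes an inequality of this kind for row erasures of any PSD matrix, by way of the classical variance formula for sampling without replacement. No result from [1]–[6] is assumed below.

¹ Let $A$ be the $2\times2$ matrix with all entries $1/2$, erase one random row per step, and start at $(1,0)^\top$. The mean squared distances to $(1/2,1/2)^\top$ at $t=0,1,2$ are $1/2$, $1/4$, and $3/16$, while the asserted contraction factor is $1/2$.

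## III. Main Results

As in [1], fix $0\le m\le n$ and let the erased sets $\mathcal K_1,\mathcal K_2,\ldots$ be independent and uniform over the $m$-element subsets of $\{1,\dots,n\}$. Write $\Delta=\lambda_2/\lambda_1$ and $v_*=\max_i|v_{1,i}|$, and set

$$\tilde\Delta^2=\Delta^2+\frac mn\left(1-\Delta^2\right),\qquad \kappa=\frac{mv_*^2}{n-1}. \tag{2}$$

**Theorem 1.** Let $\delta>0$ and $0<c\le1$. Suppose that $\langle v_1,v_0\rangle\neq0$ and

$$\kappa\tan^2\theta_0\le\delta(1-c)^2. \tag{3}$$

Then, for each $t\ge0$, with probability at least $1-2\delta$ the iterate $\hat v^{(t)}$ is well defined and

$$\sin^2\theta_t\le\frac{1}{\delta c^2}\,\tilde\Delta^{2t}\tan^2\theta_0. \tag{4}$$

*Remark 1.* Theorem 1 of [1] draws the same conclusion from the stronger hypothesis $\kappa\tan^2\theta_0\le(1-\Delta^2)\,\delta(1-c)^2$, so it is a special case. The restriction $c\le1$ is implicit there: without it, letting $c\to\infty$ would contradict (4) at $t=0$.

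The reason that the gap is absent from (3) is as follows. An error component whose eigenvalue is close to $\lambda_1$ survives for many iterations. But $A$ and $\lambda_1I$ act almost identically on that component, so erasures barely disturb it.

## IV. Second-Moment Bounds

Dividing $A$ by $\lambda_1$ does not change the iterates, so assume that $\lambda_1=1$. The angle $\theta_t$ is unaffected by normalization, so we work with

$$\frac{A_t\cdots A_1v_0}{\langle v_1,v_0\rangle}=W_tv_1+y_t,\qquad y_t\perp v_1. \tag{5}$$

Here $W_0=1$ and $\|y_0\|^2=\tan^2\theta_0$.

Fix $t\ge1$, and write $y=y_{t-1}$ and $\xi_t=W_t-W_{t-1}$. Every erasure pattern gives $A_tv_1=v_1$, so one iteration reads

$$\xi_tv_1+y_t=\mathcal P_ty+(I-\mathcal P_t)Ay. \tag{6}$$

Let $\mathbb E_t$ denote expectation over $\mathcal K_t$ with the earlier erasures held fixed. Let $q=1-m/n$ be the probability that a given row is received, and put

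$$D_t=q\left(\|y\|^2-\|Ay\|^2\right).$$

**Lemma 1.** $\ \mathbb E_t\|y_t\|^2\le\|y_{t-1}\|^2-D_t\le\tilde\Delta^2\|y_{t-1}\|^2$.

*Proof:* Each side of (6) is a sum of two orthogonal vectors, so $\|y_t\|^2\le\|\mathcal P_ty\|^2+\|(I-\mathcal P_t)Ay\|^2$. Averaging coordinate by coordinate gives

$$\mathbb E_t\|y_t\|^2\le(1-q)\|y\|^2+q\|Ay\|^2=\|y\|^2-D_t.$$

The second inequality follows from $\|Ay\|\le\Delta\|y\|$, which holds because $y\perp v_1$, and from $1-q+q\Delta^2=\tilde\Delta^2$. ∎

**Lemma 2.** $\ \mathbb E_t[\xi_t]=0$ and $\mathbb E_t[\xi_t^2]\le\kappa D_t$.

*Proof:* Let $a_i=v_{1,i}\,(y-Ay)_i$. Both $y$ and $Ay$ are orthogonal to $v_1$, so $\sum_ia_i=0$. The right side of (6) equals $Ay+\mathcal P_t(y-Ay)$, and taking the inner product with $v_1$ gives

$$\xi_t=\sum_{i\in\mathcal K_t}a_i=-\sum_{j\notin\mathcal K_t}a_j. \tag{7}$$

Hence $\mathbb E_t[\xi_t]=\frac mn\sum_ia_i=0$. For $i\ne j$, the event $\{i\in\mathcal K_t,\ j\notin\mathcal K_t\}$ has probability $qm/(n-1)$. Multiplying the two expressions in (7), we get

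$$\mathbb E_t[\xi_t^2]=-\frac{qm}{n-1}\sum_{i\ne j}a_ia_j=\frac{qm}{n-1}\sum_ia_i^2\le\kappa q\,\|y-Ay\|^2.$$

Finally, $\|y-Ay\|^2\le\|y\|^2-\|Ay\|^2$, because every eigenvalue $\lambda$ of $A$ lies in $[0,1]$ and so satisfies $(1-\lambda)^2\le1-\lambda^2$. ∎

## V. Proof of Theorem 1

Iterating Lemma 1 gives

$$\mathbb E\|y_t\|^2\le\tilde\Delta^{2t}\tan^2\theta_0. \tag{8}$$

The increments $\xi_s$ have mean zero given the past, so they are uncorrelated. Using Lemma 2 and then Lemma 1,

$$\mathbb E\big[(W_t-1)^2\big]=\sum_{s=1}^t\mathbb E[\xi_s^2]\le\kappa\sum_{s=1}^t\Big(\mathbb E\|y_{s-1}\|^2-\mathbb E\|y_s\|^2\Big)\le\kappa\tan^2\theta_0, \tag{9}$$

which is at most $\delta(1-c)^2$ by (3). Markov's inequality, applied to (8) and (9), shows that each of the bounds

$$\|y_t\|^2\le\delta^{-1}\tilde\Delta^{2t}\tan^2\theta_0,\qquad (W_t-1)^2\le(1-c)^2$$

fails with probability at most $\delta$. Both therefore hold with probability at least $1-2\delta$. In that case $W_t\ge c>0$, so the vector (5) is nonzero, the iterates up to time $t$ are well defined, and

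$$\sin^2\theta_t=\frac{\|y_t\|^2}{W_t^2+\|y_t\|^2}\le\frac{1}{\delta c^2}\,\tilde\Delta^{2t}\tan^2\theta_0.\qquad ∎$$

## VI. Conclusions and Future Work

The convergence theorem of [1] follows from the one-step identity (6). Taking its norm gives the modified spectral gap, and taking its inner product with $v_1$ gives the initialization condition. The same quantity $D_t$ appears in both estimates, so the bound on the variance of the overlap telescopes and needs no information about the rate of convergence.

Like [1], this analysis assumes that $\lambda_1$ is known, which is what makes $v_1$ a fixed point of every update. It does not cover the data-dependent recursion of [1], in which $\lambda_1$ is replaced by the norm of the previous unnormalized iterate. Whether a similar telescoping argument can absorb the resulting error is a natural next question.
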